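# Locally optimal rates of convergence for weighted smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davies and Meise choose the weights of a smoothing spline from multiresolution conditions on the residuals, and they prove global, non-optimal rates for a modified form of their procedure. We give a different residual-based rule for the weights of the same spline, with a penalty of any order $m>d/2$ on $[0,1]^d$, and prove that it is locally adaptive. We assume Gaussian noise, a quasi-uniform design, a bounded regression function and a sufficiently small fixed tuning constant. With probability tending to one, the error is then at most a constant multiple of the best local compromise between bias and noise, simultaneously at all points where a weak continuity condition holds. This gives the rate $(\log n/n)^{s/(2s+d)}$ wherever the function has local Hölder order $s$, for $s\le m$ up to the boundary and for $s\le 2m$ in the interior. It also gives rates for derivatives and for Besov classes. An explicit correction of the spline satisfies the multiresolution conditions on all dyadic cubes down to a multiple of the resolution of the design. For a fixed function of finite, positive roughness, the correction is asymptotically as smooth as these conditions allow.

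Keywords: Local adaptivity; Oracle inequality; Residuals; Smoothing splines; Thin plate splines

## 1 Contents

Section 2 reviews earlier work and compares it with the results of this paper. The rule for the weights is given in Section 3, and the correction which enforces the remaining multiresolution conditions in Section 3.3. Section 4 contains the asymptotics. The main result is Theorem 4.1, which is proved in Sections 4.1 and 4.2. Rates of convergence are deduced in Sections 4.3 and 4.4, and the roughness of the estimate is treated in Section 4.5.

## 2 Non-parametric regression

### 2.1 Previous work

Let $t_1,\dots,t_n$, $n\ge3$, be fixed points of $\Omega=[0,1]^d$ and let

$$y_i=f(t_i)+\xi_i,\qquad \xi_i\ \text{ independent } N(0,\sigma^2).\tag{1}$$

Fix an integer $m>d/2$ and write $D^jg=(\partial^\alpha g)_{|\alpha|=j}$. The weighted smoothing spline minimizes

$$\sum_{i=1}^n\lambda_i(y_i-g(t_i))^2+R(g),\qquad R(g)=\int_\Omega|D^mg|^2,\tag{2}$$

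over the Sobolev space $H^m(\Omega)$. Let $N(U)$ be the number of design points in $U$. Following Davies and Kovac (2001), $g$ is an adequate approximation, for a family $\mathcal I$ of sets and a threshold $\gamma$, if

$$|w(I,g)|\le\gamma\quad(I\in\mathcal I),\qquad w(I,g)=\frac1{\sqrt{N(I)}}\sum_{t_i\in I}(y_i-g(t_i)).\tag{3}$$

We denote the set of such $g\in H^m(\Omega)$ by $\mathcal A_n$.

Davies and Meise (2005) take $m=2$ and $d\le2$, and they repeatedly increase the weights on every set where (3) fails. Their Theorems 7.2 and 7.3 concern the smoother of this spline and a spline with constant weights. For $f\in C^2$ and a grid design they bound the largest error at the design points by the order $(\log n/n)^{1/3}$ if $d=1$ and $n^{-1/12}(\log n)^{1/3}$ if $d=2$. Here $n$ is the total sample size. The journal version (Davies and Meise (2008)) regards the method as a heuristic for the problem

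$$\text{minimize } R(g)\quad\text{subject to } g\in\mathcal A_n.\tag{4}$$

It notes that the rate $(\log n/n)^{3/8}$ would follow for $d=1$ if the algorithm solved (4) up to a constant factor, and it leaves this property unproved.

The exact solution of (4) goes back to Nemirovski (1985). Grasmair, Li and Munk (2018) show that for periodic functions of one variable it adapts, up to logarithmic factors, over certain ranges of Sobolev and Besov classes. Davies, Kovac and Meise (2009) replace $R(g)$ by $\|g''\|_\infty$ and obtain the rate $(\log n/n)^{2/5}$ away from the boundary. Hotz et al (2012) use (3) to select a local smoothing parameter for images.

Uniform error bounds for splines with constant weights are given by Eggermont and LaRiccia (2006). Splines with a varying penalty are studied by Pintore, Speckman and Holmes (2006) and by Wang, Du and Shen (2013), whose asymptotics require a smooth deterministic penalty function and $f\in C^{2m}$. None of these papers proves a local rate for (2) with weights chosen from the data.

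For other methods the benchmark is the error of the ideal local window. It is attained by kernel and local polynomial estimators (Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997); see also Chatterjee, Goswami and Mukherjee (2024)). For wavelets we refer to Donoho et al (1995).

### 2.2 Rates of convergence

We show that a single spline (2) attains this benchmark. Let $\omega(x,r)$ be the error of the best uniform polynomial approximation to $f$ within distance $r$ of $x$. The degree is less than $2m$ for windows inside $\Omega$ and less than $m$ otherwise. For bounded $f$ and a quasi-uniform design, Theorem 4.4 gives

$$|\hat f(x)-f(x)|\le C\inf_{r_n\le r\le1}\Big\{\omega(x,r)+\sqrt{\frac{\log n}{nr^d}}\Big\}$$

with probability tending to one. Here $r_n$ exceeds $n^{-1/d}$ by a logarithmic factor. The bound holds simultaneously at all $x$ for which, at $r=r_n$, the first term is at most a small multiple of the second. In particular, peaks or jumps elsewhere do not affect the rate at $x$.

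For $m=2$ some consequences in the supremum norm are as follows.

| Setting | Davies and Meise | This paper |
|---|---|---|
| $d=1$, $f\in C^2$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{2/5}$ |
| $d=2$, $f\in C^2$ | $n^{-1/12}(\log n)^{1/3}$ | $(\log n/n)^{1/3}$ |
| $d\le3$, $f$ bounded and $C^s$ on an open set, $s\le4$ | no result | $(\log n/n)^{s/(2s+d)}$ on compact interior subsets of that set |

Theorem 4.6 adds that, for fixed $f$ with $0<R(f)<\infty$, a corrected spline lies in $\mathcal A_n$ and solves (4) up to a factor $1+o(1)$. There $\mathcal I$ is a dyadic family and the design satisfies the mild condition (G) of Section 3.3.

All results concern the rule of Section 3.2, and nothing is claimed for the original rule. The new rule contains a constant $\epsilon$ which must be small. How small does not depend on $n$ or $f$, but we do not compute a numerical value.

Two ideas come from numerical analysis. Refining where the residual is largest is the maximum strategy for adaptive finite elements (Babuška and Vogelius (1984), Diening, Kreuzer and Stevenson (2016)). Iterating a local energy inequality is standard for interior estimates (Nitsche and Schatz (1974)).

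## 3 Weighted splines and local refinement

### 3.1 Weighted splines

We assume that no non-zero polynomial of degree less than $m$ vanishes at all the $t_i$. For positive weights, (2) then has a unique minimizer $g$, characterized by

$$\int_\Omega D^mg\cdot D^mv=\sum_i\lambda_i(y_i-g(t_i))v(t_i),\qquad v\in H^m(\Omega).\tag{5}$$

Dyadic cubes are half open, except along the upper faces of $\Omega$, and $\ell(K)$ is the side of $K$. Given a partition of $\Omega$ into dyadic cubes, called *cells*, we use the weights

$$\lambda_i=\ell(Q)^{d-2m}/N(Q)\qquad\text{for } t_i \text{ in the cell } Q.\tag{6}$$

Splitting a cell into its $2^d$ children increases its weights, by about $2^{2m}$ for a grid design.

### 3.2 The choice of the weights

Let $\delta$ and $\epsilon$ be negative powers of two with $\delta^{-d}\le n$ and $\ell_0:=\delta/\epsilon\le1$. The number $\delta$ represents the resolution of the design. From now on $\mathcal I$ is the family of dyadic cubes which have side at least $\delta$ and contain a design point. It has at most $2n$ members.

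Each $J\in\mathcal I$ carries a set $\Psi_J\subset\mathbb R^n$ of test vectors. The basic choice consists of the single vector $1_J/\sqrt{N(J)}$, which gives the statistic in (3). For use in Section 3.3 we allow further non-random vectors which have Euclidean norm at most one and vanish outside $J$. The total number of test vectors is at most $2n(2+\log_2n)$.

The procedure starts with the single cell $\Omega$ and repeats the following round.

1. Compute the spline $g$ with the weights (6).
2. For each cell $Q$ with $\ell(Q)>\ell_0$ compute
$$T(Q)=\max\{|\langle\psi,y-g\rangle|:\ \psi\in\Psi_J,\ J\in\mathcal I,\ J\subset Q,\ \ell(J)\le\epsilon\ell(Q)\}.$$
Let $W$ be the largest of these numbers. Empty maxima are zero.
3. If $W\le\gamma$, stop and put $\hat f=g$. Otherwise split each of these cells for which $T(Q)>\max(\gamma,W/2)$.

Every cell has side at least $\ell_0$, so there are at most $n$ rounds.

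Two features of the rule drive the proof. Only cubes which are small compared with their cell are tested, so noise absorbed by the spline cannot provoke further refinement. Only the largest violations are acted on, so a peak which has not yet been fitted cannot provoke refinement at a distance.

### 3.3 Approximation on all scales

The spline $\hat f$ need not satisfy (3) on the cubes which are not tested. This can be repaired under the following condition.

**(G)** There is a fixed $a>0$ such that, in each $J\in\mathcal I$, at least half of the design points have distance at least $a\ell(J)$ from the boundary of $J$.

If the design consists of the centres of the dyadic cubes of side $\delta$, then (G) holds with $a=1/(8d)$. If the design is $M$-regular on $\Omega$ in the sense of Section 4, choose a power of two $a\le1/(4dM)$ and replace $\delta$ by $\delta/a$. Then (G) holds, because the frame of width $a\ell(J)$ contains a fraction at most $2daM$ of the points of $J$.

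Take $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[a,1-a]^d$. Transfer it to $J$ and normalize it to have mean one over the design points of $J$. The resulting function $\phi_J$ satisfies $0\le\phi_J\le2$ and $|D^j\phi_J|\le C\ell(J)^{-j}$ for $j\le m$.

For each $I\in\mathcal I$ with $I\subset J$, add to $\Psi_J$ the vector

$$\psi_{I,J}=\frac{1_I-\mu\pi1_J}{\sqrt{N(I)}},\qquad \mu=\operatorname{mean}_I\phi_J,\quad \pi=\frac{N(I)}{N(J)}.$$

Here and below, means are taken over design points. This vector is allowed, since $\|\psi_{I,J}\|^2=1-\pi\mu(2-\mu)\le1$.

Run the procedure with these test vectors and cut each final cell $Q$ into dyadic cubes $J$ of side $\epsilon\ell(Q)$. Summing over those $J$ which contain design points, put

$$\tilde f=\hat f+\sum_J\operatorname{mean}_J(y-\hat f)\,\phi_J.\tag{7}$$

Then $\tilde f\in\mathcal A_n$ for every data set. Indeed, if $I\in\mathcal I$ is a union of cubes $J$, then $w(I,\tilde f)=0$. Otherwise $I$ is a proper subcube of some $J$. The cell of $J$ then has side greater than $\ell_0$, and $|w(I,\tilde f)|=|\langle\psi_{I,J},y-\hat f\rangle|\le\gamma$ by the stopping rule.

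The function $\tilde f$ is in general not a spline. Statements about it always assume (G) and the enlarged sets $\Psi_J$.

## 4 Asymptotics

Write $B(x,r)=\{t\in\Omega:|t-x|_\infty\le r\}$ for $x\in\Omega$. This set is empty if $r<0$.

A polynomial is *admissible* for $B(x,r)$ if its degree is less than $m$, or if its degree is less than $2m$ and $x+[-r,r]^d\subset\Omega$.

The design is *$M$-regular on $B$ with density $\nu>0$* if

$$\nu\ell(K)^d\le N(K)\le M\nu\ell(K)^d\tag{8}$$

for every dyadic cube $K\subset B$ of side $\delta$. The same then holds for all larger dyadic cubes in $B$.

**Theorem 4.1** *Let $\tau>2$ and $M\ge1$. There is $\epsilon_0=\epsilon_0(d,m,\tau,M)>0$ with the following property. For $\epsilon\le\epsilon_0$ there are $\kappa,C>0$, depending only on $d,m,\tau,M,\epsilon$, and an event $\mathcal E_n$, determined by the noise, with*

$$\mathbb P(\mathcal E_n)\ge1-Cn^{-(\tau-2)/4}\log n,$$

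*on which the following holds for all $\gamma\ge\sigma\sqrt{\tau\log n}$ and all $f$ with $|f|\le n\sigma$.*

*Let $B=B(x_0,r)$ be any window with $r_n:=C\delta\log n\le r\le1$ on which the design is $M$-regular with density $\nu$. Let $P$ be any admissible polynomial with*

$$\sum_{t_i\in B}(f(t_i)-P(t_i))^2\le\kappa^2\gamma^2.\tag{9}$$

*Put $B'=B(x_0,r/2)$.*

*(a) Every final cell meeting $B'$ has side at least $r/C$ and greater than $\ell_0$.*

*(b) For $|\alpha|<m-d/2$ and $0\le j\le m$,*

$$r^{|\alpha|}\sup_{B'}|\partial^\alpha(\hat f-P)|+r^{j-d/2}\|D^j(\hat f-P)\|_{L^2(B')}\le\frac{C\gamma}{\sqrt{\nu r^d}}.$$

*(c) Under (G), part (b) also holds for $\tilde f$, with a constant depending in addition on $a$ and $\phi$.*

No smoothness of $f$ and no regularity of the design is required outside $B$. As $\mathcal E_n$ does not involve $\gamma$, the threshold may depend on the data. For example, $\gamma=\sigma_n\sqrt{2.3\log n}$ with a consistent estimate $\sigma_n$ is covered, with probability tending to one, by taking $\tau=2.2$.

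### 4.1 Two lemmas

For a cube $K$ of side $b$ put

$$\|v\|_K^2=b^{-d}\int_Kv^2+b^{2m-d}\int_K|D^mv|^2.$$

We use the Sobolev, interpolation and Bramble–Hilbert inequalities in the following scaled forms (Adams and Fournier (2003), Brenner and Scott (2008)). The set $U$ is a box with sides between $b$ and $4b$.

$$b^{|\alpha|}\sup_K|\partial^\alpha v|\le C\|v\|_K,\qquad|\alpha|<m-d/2,\tag{10}$$

$$b^j\|D^jv\|_{L^2(U)}\le\zeta b^m\|D^mv\|_{L^2(U)}+C_\zeta\|v\|_{L^2(U)},\qquad j<m,\ \zeta>0,\tag{11}$$

$$\inf_{\deg P<m}\sup_U|v-P|\le C_p\,b^{m-d/p}\|D^mv\|_{L^p(U)},\qquad p>\max(1,d/m).\tag{12}$$

Put $\tau_0=(\tau+2)/2$ and $\gamma_0=\sigma\sqrt{\tau_0\log n}$.

**Lemma 4.2** *There is $C_0=C_0(d,m)$ such that the following event $\mathcal E_n$ has probability at least $1-Cn^{-(\tau-2)/4}\log n$. All $|\xi_i|$ and all $|\langle\psi,\xi\rangle|$, with $\psi$ a test vector, are at most $\gamma_0$, and*

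$$\Big|\sum_{t_i\in K}\xi_iv(t_i)\Big|\le C_0\gamma_0\sqrt{N(K)}\,\|v\|_K\qquad\text{for all }K\in\mathcal I,\ v\in H^m(K).$$

**Proof.** Each of the scalar inequalities fails with probability at most $2n^{-\tau_0/2}$.

Fix $K$. By (10), evaluation at $t_i\in K$ is represented in the Hilbert norm $\|\cdot\|_K$ by an element $e_i$ with $\|e_i\|_K\le C$. The variable $X=\|\sum_{t_i\in K}\xi_ie_i\|_K$ has mean at most $C\sigma\sqrt{N(K)}$. The same number bounds its Lipschitz constant as a function of $\xi/\sigma$. Gaussian concentration gives

$$\mathbb P\big(X>C\sigma\sqrt{N(K)}\,(1+\sqrt{\tau_0\log n})\big)\le n^{-\tau_0/2}.$$

A union bound over the $O(n\log n)$ conditions completes the proof. □

**Lemma 4.3** *There is a power of two $k=k(d,m)$ with the following property. Divide a dyadic cube $K$ of side $b$ into $k^d$ equal cubes $K'$, and suppose that each contains a design point. Then $\sup_K|p|\le2\max_{K'}|\operatorname{mean}_{K'}p|$ for polynomials $p$ of degree less than $2m$, and*

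$$\|v\|_K\le C\Big(b^{m-d/2}\|D^mv\|_{L^2(K)}+\max_{K'}|\operatorname{mean}_{K'}v|\Big),\qquad v\in H^m(K).$$

**Proof.** By equivalence of norms, $\sup_K|\nabla p|\le Cb^{-1}\sup_K|p|$. For large $k$ the oscillation of $p$ on each $K'$ is therefore at most $\frac12\sup_K|p|$. The first claim follows by taking a cube $K'$ whose closure contains a maximum point of $|p|$. For the second, apply the first to the polynomial given by (12) with exponent 2. □

### 4.2 Proof of Theorem 4.1

We work on $\mathcal E_n$ and assume $\epsilon\le1/k$. Put $\kappa=\frac12(1-\sqrt{\tau_0/\tau})$, so that $\gamma_0\le(1-2\kappa)\gamma$. In Steps 1 to 5 the constants $C,C_1,C_2$ depend only on $d,m,M$.

Let $z_i=y_i-P(t_i)$. Lemma 4.2, (9), (10) and the Cauchy–Schwarz inequality give, for $K\in\mathcal I$ with $K\subset B$,

$$|\langle\psi,z\rangle|\le(1-\kappa)\gamma\quad(\psi\in\Psi_K),\qquad\Big|\sum_{t_i\in K}z_iv(t_i)\Big|\le C\gamma\sqrt{N(K)}\,\|v\|_K.\tag{13}$$

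Consider any round of the procedure, with spline $g$, and put

$$u=g-P,\qquad\bar W=\max(W,\gamma),\qquad E(U)=\int_U|D^mu|^2+\sum_{t_i\in U}\lambda_iu(t_i)^2.$$

The residuals are $z_i-u(t_i)$. We shall bound $E$ in terms of $\bar W$ and deduce that cells which are small compared with their distance from $\Omega\setminus B$ are never split.

*Step 1: a single cube.* Let $Q\subset B$ be a cell of side $b$. For each of its $k^d$ subcubes $K'$, (6) and (8) give

$$|\operatorname{mean}_{K'}u|^2\le\frac{Mk^d}{N(Q)}\sum_{t_i\in Q}u(t_i)^2\le Mk^db^{2m-d}E(Q).$$

By Lemma 4.3,

$$\|u\|_Q^2\le Cb^{2m-d}E(Q).\tag{14}$$

Now let $K\subset B$ be a dyadic cube of side $b\ge\ell_0$ which is contained in a cell $Q$. Since $d<2m$, the weights on $K$ have a common value which is at most $b^{d-2m}/N(K)$. We claim that

$$\|u\|_K^2\le Cb^{2m-d}E(K)+\frac{C\bar W^2}{\nu\epsilon^db^d}.\tag{15}$$

If $\ell(Q)=\ell_0$, then $K=Q$ and (14) applies. Otherwise every dyadic cube $J\subset K$ of side $\epsilon b$ is tested. By (13),

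$$|\operatorname{mean}_Ju|\le(W+\gamma)/\sqrt{N(J)}\le2\bar W(\nu\epsilon^db^d)^{-1/2}.$$

The means over the cubes $K'$ are convex combinations of these means, so Lemma 4.3 gives (15).

*Step 2: a local energy inequality.* For $A\ge2$ put

$$\beta=A^{d-2m}+A^d\epsilon^{d/2},\qquad S(b)=\frac{\beta\bar W^2}{\nu\epsilon^db^{2m}}.$$

Let $b\ge\ell_0$ be a power of two and let $x\in B(x_0,r-3Ab)$. Suppose that every cell meeting $B(x,3Ab)$ has side at least $b$. We show that, for $A\ge A_0(d,m,M)$ and some $C_1\ge1$,

$$E(B(x,Ab))\le2^{-2m-1}\sup_{x'\in B(x,3Ab)}E(B(x',Ab/2))+C_1S(b).\tag{16}$$

Write $\rho=Ab$ and $U=B(x,2\rho)$. The dyadic cubes $K$ of side $b$ which meet $U$ number at most $(6A)^d$. They lie in $B(x,3\rho)\subset B$ and each is contained in a cell, so Step 1 applies to them.

Choose a smooth $\chi$ with $0\le\chi\le1$ which equals one on $B(x,\rho)$, has support in $x+(-2\rho,2\rho)^d$, and satisfies $|D^j\chi|\le C\rho^{-j}$ for $j\le m$. We have $\int D^mP\cdot D^m(\chi u)=0$. This is trivial if $\deg P<m$. In the other admissible case it follows by partial integration, as $\chi$ has compact support in the interior of $\Omega$. Hence (5) gives

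$$\int D^mu\cdot D^m(\chi u)+\sum_i\lambda_i\chi(t_i)u(t_i)^2=\sum_i\lambda_iz_i\,(\chi u)(t_i).\tag{17}$$

Let $\zeta>0$. By the Leibniz rule, (11) and Young's inequality, the integral in (17) differs from $\int\chi|D^mu|^2$ by at most

$$C\|D^mu\|_{L^2(U)}\sum_{j<m}\rho^{j-m}\|D^ju\|_{L^2(U)}\le\zeta E(U)+C_\zeta\rho^{-2m}\int_Uu^2.$$

Summing (15) over the cubes $K$ gives

$$\rho^{-2m}\int_Uu^2\le CA^{-2m}E(B(x,3\rho))+\frac{CA^{d-2m}\bar W^2}{\nu\epsilon^db^{2m}}.$$

Next, $\|\chi u\|_K\le C\|u\|_K$ by (11). By (13), the bound on the weights and (15), the contribution of $K$ to the right side of (17) is at most

$$\frac{C\gamma b^{d-2m}}{\sqrt{\nu b^d}}\|u\|_K\le\frac{C\gamma\sqrt{E(K)}}{\sqrt\nu\,b^m}+\frac{C\gamma\bar W}{\nu\epsilon^{d/2}b^{2m}}\le\zeta E(K)+\frac{C_\zeta\bar W^2}{\nu\epsilon^{d/2}b^{2m}}.$$

Together these estimates give

$$E(B(x,\rho))\le(2\zeta+C_\zeta A^{-2m})E(B(x,3\rho))+C_\zeta S(b).$$

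Choose first $\zeta$ and then $A_0\ge2$ so that the factor in brackets is at most $6^{-d}2^{-2m-1}$. The box $B(x,3\rho)$ is covered by $6^d$ sets $B(x',\rho/2)$ with centres in it. This proves (16).

*Step 3: the smallest scale.* We first need a crude global bound. We have $\sum_i\lambda_i\le\delta^{-2m}\le n^{2m}$ and $|y_i|\le2n\gamma$. Comparing $g$ with the zero function in (2) gives

$$R(g)+\sum_i\lambda_ig(t_i)^2\le Cn^{2m+2}\gamma^2.$$

By (9), $|P(t_i)|\le2n\gamma$ for $t_i\in B$. The choice of $r_n$ below ensures that $B$ contains a dyadic cube of side $\ell_0$, and $|P|\le4n\gamma$ on this cube by Lemma 4.3. By scaling and Taylor expansion, $P$ and its derivatives are bounded on $\Omega$ by $Cn^{2m+1}\gamma$. Thus $E(\Omega)\le Cn^{6m+2}\gamma^2$.

On the other hand $\nu\le n\delta^{-d}\le n^2$, so $S(\ell_0)\ge\gamma^2/n^2$. There is therefore an integer $j_0$ with $8\le j_0\le C\log n$, the same in all rounds, such that $2^{-j_0}E(\Omega)\le S(\ell_0)$. We require $r_n\ge12j_0A\ell_0$ and put

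$$r_1=r-3j_0A\ell_0\ge3r/4.$$

For $b=\ell_0$ the condition on the cells in Step 2 always holds. Let $F(\varrho)$ be the supremum of $E(B(x,A\ell_0))$ over $x\in B(x_0,\varrho)$. By (16),

$$F(\varrho)\le\tfrac12F(\varrho+3A\ell_0)+C_1S(\ell_0),\qquad0\le\varrho\le r-3A\ell_0.$$

Applying this $j_0$ times gives

$$F(r_1)\le3C_1S(\ell_0).\tag{18}$$

*Step 4: larger scales.* Suppose that the current partition has the following property.

**(H)** For every power of two $b\ge\ell_0$, each cell meeting $B(x_0,r_1-8Ab)$ has side at least $b$.

Then, for every such $b$,

$$E(B(x,Ab))\le3C_1S(b)\qquad\text{for }x\in B(x_0,r_1-12Ab).\tag{19}$$

For $b=\ell_0$ this follows from (18). Assume it for $b/2$ and let $x\in B(x_0,r_1-12Ab)$. Then $B(x,3Ab)\subset B(x_0,r_1-9Ab)$. By (H) we may apply (16), and the induction hypothesis covers every $x'$ which occurs there. Since $S(b/2)=2^{2m}S(b)$, the right side of (16) is at most $\frac52C_1S(b)$. This proves (19).

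*Step 5: (H) holds in every round.* It holds for the initial partition. Suppose that it holds in a round with $W>\gamma$. It can fail in the next round only if a cell $Q$ of side $b>\ell_0$ is split which contains a point $x\in B(x_0,r_1-8Ab)$.

Such a cell lies in $B(x,Ab/2)\subset B$, and (19) applies at $x$ with $b/2$ in place of $b$. By (10) and (14),

$$\sup_Qu^2\le\frac{C\beta W^2}{\nu\epsilon^db^d}.$$

If $J\subset Q$ is tested and $\psi\in\Psi_J$, then $N(J)\le M\nu\epsilon^db^d$ and so

$$|\langle\psi,u\rangle|\le\sqrt{N(J)}\,\sup_Q|u|\le C_2\sqrt\beta\,W.$$

We now fix the constants. Since $2m>d$, we can choose first $A\ge A_0$ and then $\epsilon_0\le1/k$ so that $C_2\sqrt\beta\le\kappa/2$ whenever $\epsilon\le\epsilon_0$. With (13) we obtain

$$T(Q)\le(1-\kappa)\gamma+\kappa W/2\le\max(\gamma,W/2).$$

Hence $Q$ is not split, and (H) persists.

*Step 6: the last round.* Constants may now depend also on $\tau$ and $\epsilon$. In the last round $\bar W=\gamma$. Let $b$ be the largest power of two with $48Ab\le r$. Then

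$$b>r/(96A)\ge\ell_0,\qquad r_1-12Ab\ge r/2.$$

Part (a) follows from (H).

A bounded number of dyadic cubes $K$ of side $b$ meet $B'$. Each lies in a cell and in $B(x,Ab)\subset B$ for some $x\in B'$. By (15) and (19), $\|u\|_K\le C\gamma/\sqrt{\nu r^d}$. Part (b) now follows from (10) and (11).

Finally, by (a), each cube $J$ in (7) which meets $B'$ was tested in the last round and has side at least $\epsilon b$. It contains a dyadic cube of side $\epsilon b$ lying in $B$, so $N(J)\ge\nu\epsilon^db^d$. Thus $|\operatorname{mean}_J(y-\hat f)|\le C\gamma/\sqrt{\nu r^d}$. The $\phi_J$ have disjoint supports and satisfy $|D^j\phi_J|\le Cr^{-j}$, which proves (c). □

### 4.3 Local and global rates

For the rest of the paper we make the following assumptions.

**(A)** The numbers $\sigma$, $M$, $\tau'\ge\tau>2$ and $\epsilon\le\epsilon_0$ are fixed. The design is $M$-regular on $\Omega$ with $\delta^d\le(\log n)^2/n$. Further, $|f|\le n\sigma$ and $\sigma\sqrt{\tau\log n}\le\gamma\le\sigma\sqrt{\tau'\log n}$.

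Grids satisfy the design condition with $\delta$ of order $n^{-1/d}$. By Chernoff's inequality, so do independent points with a density bounded above and away from zero, with probability tending to one, if $\delta^d$ is a large multiple of $\log n/n$.

Write

$$\eta=\frac{\log n}{n},\qquad h_s=\eta^{1/(2s+d)},\qquad\omega(x,r)=\min_{P\text{ admissible}}\ \sup_{B(x,r)}|f-P|.$$

The function $\omega(x,r)$ increases with $r$, and $h_s/r_n\to\infty$ for every $s>0$.

Under (A) we have $n/M\le\nu\le n$, and $N(B(x,r))\le Cnr^d$ for $r\ge\delta$. There is therefore $c>0$ such that $\sup_{B(x,r)}|f-P|\le c\sqrt{\eta/r^d}$ implies (9). In particular, on $\mathcal E_n$ and for $r_n\le r\le1$,

$$\omega(x,r)\le c\sqrt{\eta/r^d}\quad\Longrightarrow\quad|\hat f(x)-f(x)|\le C\sqrt{\eta/r^d}.\tag{20}$$

**Theorem 4.4** *Assume (A). The following hold on $\mathcal E_n$ for large $n$, for both $\hat f$ and $\tilde f$. The constants and the required size of $n$ may depend on $s,L,p,q$, but not on $f$ or $x$.*

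*(a) At every $x$ with $\omega(x,r_n)\le c\sqrt{\eta/r_n^d}$,*

$$|\hat f(x)-f(x)|\le C\inf_{r_n\le r\le1}\Big\{\omega(x,r)+\sqrt{\eta/r^d}\Big\}.$$

*(b) Let $0<s\le2m$. If $s>m$, let $x$ have distance at least $h_s$ from the boundary. Suppose that $|f(t)-P(t)|\le L|t-x|_\infty^s$ on $B(x,h_s)$ for a polynomial $P$ of degree less than $s$. Then*

$$|\partial^\alpha(\hat f-P)(x)|\le C\eta^{(s-|\alpha|)/(2s+d)},\qquad|\alpha|<m-d/2.$$

*(c) Let $1\le p<\infty$ and $s'=s-d/p>0$, and put $q^*=p(2s+d)/d$. If $f$ is continuous and $\|\omega(\cdot,r)\|_{L^p(\Omega)}\le Lr^s$ for $0<r\le1$, then*

$$\|\hat f-f\|_{L^q(\Omega)}\le\begin{cases}C\eta^{s/(2s+d)},&1\le q<q^*,\\[2pt] C\eta^{(s'+d/q)/(2s'+d)},&q^*<q\le\infty.\end{cases}$$

**Proof.** (a) Fix $r$. If the hypothesis of (20) holds at $r$, we are done. If $\omega(x,r)\ge c\sqrt{\eta/r_n^d}$, apply (20) at $r_n$. In the remaining case there is $r'\in[r_n,r]$ with $c\sqrt{\eta/r'^d}=\omega(x,r)\ge\omega(x,r')$, and we apply (20) at $r'$.

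(b) Apply Theorem 4.1 with $r=c'h_s$, where $c'\le1$ is so small that $Lr^s\le c\sqrt{\eta/r^d}$.

(c) For $r\le1/2$ and $x'\in B(x,r)$ we have $\omega(x,r)\le\omega(x',2r)$. Integrating the $p$th power over $x'$ gives $\omega(x,r)\le Cr^{s'}$.

Let $X_j$ be the set on which the hypothesis of (20) fails for $r=2^{-j}h_s$. By the last bound, $X_{j_1}$ is empty for some $j_1$ with $2^{-j_1}h_s\asymp h_{s'}$. By Chebyshev's inequality, $X_j$ has measure at most $C2^{-jq^*d/2}$. Outside $X_j$, for $j\le j_1$, the error is at most $Ch_s^s2^{jd/2}$. Taking $j=j_1$ settles $q=\infty$.

For finite $q$, use at each $x$ the first $j\ge0$ with $x\notin X_j$. This gives

$$\int_\Omega|\hat f-f|^q\le Ch_s^{sq}\sum_{j=0}^{j_1}2^{j(q-q^*)d/2}.$$

The right side is of order $h_s^{sq}$ if $q<q^*$ and of order $h_{s'}^{s'q+d}$ if $q>q^*$. □

On Hölder balls, (b) gives the minimax rate in the supremum norm (Stone (1982)), on all of $\Omega$ for $s\le m$ and in the interior for $s\le2m$. The procedure uses neither $s$ nor $L$. Even at a single point, the logarithm cannot be removed simultaneously for all $s$ (Lepski (1990)).

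The classes in (c) contain the Sobolev balls in $W^{s,p}$ for integers $d/p<s\le m$. They also contain the Besov balls in $B^s_{p,\infty}$ for $d/p<s<m$ (Triebel (1992)). The powers of $n$ are the minimax ones. For $p<2=q$ they are not attained by any linear estimator, and so not by any spline whose weights are fixed in advance (Nemirovski (1985), Donoho et al (1995)).

### 4.4 The one- and two-dimensional cases

Theorem 4.4(b) with $m=2$ gives the table in Section 2.2. For $d=1$ and $f\in C^2$ it also gives $\|\hat f'-f'\|_\infty\le C\eta^{1/5}$. For $d=1$ and $f\in H^2$, part (c) gives $\|\hat f-f\|_\infty\le C\eta^{3/8}$.

In these dimensions the boundary does not limit the rate in $L^2$.

**Theorem 4.5** *Assume (A), $d\le2$ and $m<s\le2m$. Uniformly over $f$ in a ball of the Hölder space $C^s(\Omega)$, with no boundary conditions, we have $\|\hat f-f\|_{L^2(\Omega)}\le C\eta^{s/(2s+d)}$ on $\mathcal E_n$ for large $n$. The same holds for $\tilde f$.*

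**Proof.** At distance $t$ from the boundary, the hypothesis of (20) holds with $r=c'\max(h_m,\min(t,h_s))$ for a small $c'>0$. To see this, use the Taylor polynomial of degree less than $m$ if $t\le h_m$, and that of degree less than $s$ otherwise. Hence

$$\int_\Omega(\hat f-f)^2\le C\eta\Big(h_m^{1-d}+\int_{h_m}^{h_s}t^{-d}\,dt+h_s^{-d}\Big).$$

For $d=1$ the first two terms in brackets are $O(\log n)$. For $d=2$ they are $O(h_m^{-1})$, and $h_s^2\le h_m$ because $s\le2m$. In both cases the bound is $C\eta h_s^{-d}=C\eta^{2s/(2s+d)}$. □

For cubic splines and $f\in C^4$ the integrated squared error is thus $O((\log n/n)^{8/9})$. With a constant non-random weight and $f''(0)\ne0$, the best order of its mean is $n^{-5/6}$ (Rice and Rosenblatt (1983)).

### 4.5 Approximation and regularization

**Theorem 4.6** *Assume (A) and let $f\in H^m(\Omega)$ be fixed. The following limits hold uniformly on $\mathcal E_n$, and hence in probability.*

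*(a) $R(\hat f-f)\to0$ and, under (G), $R(\tilde f-f)\to0$.*

*(b) If (G) holds and $R(f)>0$, then $\tilde f\in\mathcal A_n$ and $R(\tilde f)\big/\inf_{g\in\mathcal A_n}R(g)\to1$.*

**Proof.** (a) The proof is the same for both estimates. Fix $p$ with $\max(1,d/m)<p<2$. For $v\in H^m(\Omega)$ let $G_v$ be the $p$th root of the Hardy–Littlewood maximal function of $|D^mv|^p1_\Omega$. The maximal theorem in $L^{2/p}$ gives $\int G_v^2\le CR(v)$.

Fix $\zeta>0$, $\Theta\ge1$ and a polynomial $f_1$ with $R(f-f_1)\le\zeta$. Below, $C$ does not depend on these choices, while $C'$ may depend on $f_1$. Put $\rho=\Theta h_m$. Call $x$ *inner* if its distance from the boundary is at least $\rho$. Put $v_x=f-f_1$ for inner $x$ and $v_x=f$ otherwise.

Let $r=r(x)$ be the largest of $\rho,\rho/2,\dots$ for which there is a polynomial $p_x$ of degree less than $m$ with

$$\sup_{B(x,r)}|v_x-p_x|\le\tfrac c2\sqrt{\eta/r^d}.$$

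By (12) with exponent 2, $r(x)$ is bounded below by a positive multiple of $\eta^{1/(2m)}$, uniformly in $x$. Since $2m>d$, it exceeds $r_n$ for large $n$.

For inner $x$, let $P_x$ be $p_x$ plus the Taylor polynomial of $f_1$ at $x$ of degree $m$. For other $x$, let $P_x=p_x$. In both cases $P_x$ is admissible. The Taylor remainder is at most

$$C'r^{m+1}\le C'\rho\,\Theta^{m+d/2}\sqrt{\eta/r^d},$$

so (9) holds for large $n$. Theorem 4.1 gives

$$\int_{B(x,r/2)}|D^m(\hat f-P_x)|^2\le C\eta r^{-2m}.$$

If $r=\rho$, then $\eta r^{-2m-d}=\Theta^{-2m-d}$. If $r<\rho$, the defining inequality fails at $2r$, and (12) gives

$$\eta r^{-2m-d}\le C\Big(r^{-d}\int_{B(x,2r)}|D^mv_x|^p\Big)^{2/p}\le C\inf_{B(x,r/10)}G_{v_x}^2.$$

On $B(x,r)$ the function $|D^m(P_x-f_1)|$ is at most $C'\rho$ for inner $x$ and at most $C'$ otherwise. Let $\Gamma_n$ be the set of points within $2\rho$ of the boundary. We conclude that

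$$\int_{B(x,r/2)}|D^m(\hat f-f_1)|^2\le C\int_{B(x,r/10)}\Big(\Theta^{-2m-d}+G_{f-f_1}^2+C'\rho^2+(G_f^2+C')1_{\Gamma_n}\Big).$$

By Vitali's covering lemma there are disjoint sets $B(x,r(x)/10)$ such that the corresponding $B(x,r(x)/2)$ cover $\Omega$. We sum over them. Since $\rho$ and the measure of $\Gamma_n$ tend to zero,

$$\limsup_nR(\hat f-f_1)\le C(\Theta^{-2m-d}+\zeta).$$

Now $R(\hat f-f)\le2R(\hat f-f_1)+2\zeta$, and $\zeta$ and $\Theta$ are arbitrary.

(b) We showed in Section 3.3 that $\tilde f\in\mathcal A_n$, and $R(\tilde f)\to R(f)$ by (a). On $\mathcal E_n$ we have $f\in\mathcal A_n$. It therefore suffices to prove $\liminf R(g_n)\ge R(f)$ for any sequence of outcomes in $\mathcal E_n$ and any $g_n\in\mathcal A_n$ with $R(g_n)\le R(f)$.

For each fixed dyadic cube $K$ and large $n$,

$$|\operatorname{mean}_K(g_n-f)|\le2\gamma/\sqrt{N(K)}\to0.$$

By Lemma 4.3 the sequence $g_n-f$ is bounded in $H^m(\Omega)$. A weakly convergent subsequence converges uniformly, by compactness of the Sobolev embedding. If its limit were not zero, the limit would have one sign and be bounded away from zero on some dyadic cube, contrary to the last display. Thus $g_n\to f$ weakly, and the claim follows from the weak lower semicontinuity of $R$. □
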